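# Conformal-DRO by Direct Counting: Elementary Proofs of Coverage and Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zhu (2026) construct an ambiguity set that contains the unobserved outcome law of a future instance with probability at least $1-\alpha$, and they reduce the associated robust problems to finite programs. We give simpler, self-contained proofs under the same hypotheses. The coverage theorem follows from one leave-one-out count with the latent laws held fixed. The proof needs neither exchangeability of the observations nor the conformal validity theorem, which becomes a special case. The worst-case expectation, its two-point adversary, and its dual all follow from one explicit line. The joint design problem has an explicit saddle point on each support, which also gives its value in closed form. No linear programming theory is used.

## 1 Introduction

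Two instances with the same context may have different outcome laws. If each law produces only one observation, a decision maker cannot estimate it, yet may still want to hedge against the law of the next instance. Conformal-DRO (Zhang and Zhu, 2026) does so by distributionally robust optimization (DRO) over all laws that put little mass outside a nested family of conformal regions. Its main theorem states that this set contains the next law with probability at least $1-\alpha$.

The existing proof begins with symmetry. It transfers exchangeability from the latent pairs to the observations and invokes the validity theorem for split conformal prediction. It then conditions to return to the latent law, averages over levels, and applies Markov's inequality.

We observe that this round trip is unnecessary if symmetry is used last. Fix the latent laws and let each of the $n+1$ instances take a turn as the test instance. Sorting the scores shows that at most a fraction $\gamma$ of the outcomes miss their level-$\gamma$ regions. Integrating this count bounds the expected fraction of excluded laws by $\alpha$. Exchangeability serves only to say that all instances are equally likely to be excluded.

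This note makes three contributions. (*i*) We prove the coverage theorem from the definitions, allowing tied scores and arbitrary aggregation rules. (*ii*) We prove the shell reformulation, its sparsity, and its dual by a single argument. (*iii*) We prove the joint reformulation independently of the shell reformulation, by exhibiting optimal weights and a matching adversary. The only nontrivial theorem invoked is Tonelli's.

**Related Work.** The ambiguity set and the statements reproved here are due to Zhang and Zhu (2026). The measure-inversion principle comes from Zheng, Zhou and Zhu (2026), whose Theorem 1 gives the same coverage bound within a candidate class. Both papers use the route described above, building on conformal prediction (Vovk, Gammerman and Shafer, 2005) and e-values (Vovk and Wang, 2021). Counting extreme scores is the classical mechanism behind conformal validity, and averaging leave-one-out errors is familiar from learning theory (Haussler, Littlestone and Warmuth, 1994). Nonnegative statistics whose expectations average to at most one, as in our proof, are the compound e-values of Ignatiadis, Wang and Ramdas (2024).

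Finite support of extremal laws is classical in moment problems (Winkler, 1988), and Zhang, Yang and Gao (2022) give a short proof of Wasserstein DRO duality through the Legendre transform. Our choice of multiplier is the familiar one-variable step of the Hahn–Banach argument. The adversary in our last proof is the standard one for nested confidence sets (Xu and Mannor, 2012). The Riemann-sum objective and the corresponding weights appear, for a scalar linear cost, in Appendix H of Zhang and Zhu (2026). We show that they solve the problem for every admissible cost and can replace duality in the proof.

## 2 Problem Setup

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, fix $\alpha\in(0,1)$, and put $N=n+1$. Instance $i\le N$ has a context $X_i\in\mathcal X$, a latent law $\mathbb Q_i\in\mathcal P(\mathcal Y)$, and an outcome $Y_i\in\mathcal Y$. The decision maker sees $\mathcal D_n=(X_i,Y_i)_{i\le n}$ and $X_N$. At context $x$, a decision $z\in\mathcal Z(x)$ incurs a real cost $c(z,y)$, measurable in $y$.

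**Assumption 1 (Exchangeability).** The vector $\Theta=(X_i,\mathbb Q_i)_{i\le N}$ is exchangeable. Given $\Theta$, the vector $(Y_1,\dots,Y_N)$ has law $\mathbb Q_1\otimes\cdots\otimes\mathbb Q_N$.

We also fix a measurable score $s:\mathcal X\times\mathcal Y\to\mathbb R$ and an *aggregation rule* $\nu$, which is any probability measure on $(0,\alpha)$. If these are learned from independent auxiliary data, we condition on those data throughout.

## 3 Validity of the Ambiguity Set

### 3.1 Preliminaries: Conformal Regions

For $\gamma\in(0,1)$, let
$$k_\gamma=\lceil N(1-\gamma)\rceil=N-\lfloor\gamma N\rfloor .$$
Let $\widehat q_{1-\gamma}$ be the $k_\gamma$-th smallest of the $n$ scores $s(X_i,Y_i)$ in $\mathcal D_n$, or $+\infty$ if $k_\gamma=N$. The regions
$$\mathcal C_\gamma(x)=\{y:s(x,y)\le\widehat q_{1-\gamma}\}$$
shrink as $\gamma$ grows. We set $\mathcal C_0(x)=\mathcal Y$.

### 3.2 Coverage by Leave-One-Out Counting

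The incompatibility of a law and the ambiguity set are
$$
e_\nu(\mathbb Q;x)=\int\frac{1-\mathbb Q(\mathcal C_\gamma(x))}{\gamma}\,\nu(\mathrm d\gamma),
\qquad
\mathfrak U_\alpha^\nu(x)=\{\mathbb Q\in\mathcal P(\mathcal Y):e_\nu(\mathbb Q;x)\le1/\alpha\}.
$$

**Theorem 1 (Latent-law coverage).** *Under Assumption 1,*
$$\mathbb P\{\mathbb Q_{n+1}\in\mathfrak U_\alpha^\nu(X_{n+1})\}\ge1-\alpha .$$

Appendix A contains the proof.

Theorem 1 includes the validity theorem on which the earlier proofs rely. Given exchangeable pairs $(X_i,Y_i)$, take $\mathbb Q_i=\delta_{Y_i}$, $\nu=\delta_\gamma$, and $\alpha\in(\gamma,1)$. Then $\mathbb Q_N$ is excluded exactly when $Y_N\notin\mathcal C_\gamma(X_N)$. Letting $\alpha\downarrow\gamma$ gives $\mathbb P\{Y_N\notin\mathcal C_\gamma(X_N)\}\le\gamma$.

## 4 Distributionally Robust Reformulations

We first fix the aggregation rule and then optimize it. The context $x$ is fixed and usually suppressed. Define the robust risk
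$$\mathcal R_\nu(z)=\sup_{\mathbb Q\in\mathfrak U_\alpha^\nu(x)}\int c(z,y)\,\mathbb Q(\mathrm dy).$$

### 4.1 The Worst-Case Expectation

Let $\nu=\sum_{k=1}^Kw_k\delta_{\gamma_k}$ with $0<\gamma_1<\dots<\gamma_K<\alpha$. Then
$$
e_\nu(\mathbb Q)=\int h_\nu\,\mathrm d\mathbb Q,
\qquad
h_\nu(y)=\sum_{k=1}^K\frac{w_k}{\gamma_k}\mathbf 1\{y\notin\mathcal C_{\gamma_k}\}.
$$
For $0\le j\le K$, the *shell* $\mathcal A_j$ consists of the outcomes that miss exactly $j$ of the $K$ regions. By nesting, the missed regions are those with the $j$ largest levels. Hence $h_\nu$ equals $h_j=\sum_{k>K-j}w_k/\gamma_k$ on $\mathcal A_j$. Let $\mathcal J$ index the nonempty shells, and put $L_j(z)=\sup_{y\in\mathcal A_j}c(z,y)$.

We retain the standing conditions of Zhang and Zhu (2026, Section 4.1).

**Assumption 2 (Nonempty core and finite losses).** The innermost region $\mathcal A_0$ is nonempty, and $L_j(z)<\infty$ for all feasible $z$ and all $j\in\mathcal J$.

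Thus $c(z,\cdot)$ is bounded above, and every expected cost is defined in $[-\infty,\infty)$.

**Theorem 2 (Shell reformulation).** *Under Assumption 2,*
$$
\begin{aligned}
\mathcal R_\nu(z)
&=\max\Big\{\sum_{j\in\mathcal J}p_jL_j(z):\ p\ge0,\ \sum_{j\in\mathcal J}p_j=1,\ \sum_{j\in\mathcal J}p_jh_j\le\frac1\alpha\Big\}\\
&=\min_{\lambda\ge0}\Big\{\frac\lambda\alpha+\max_{j\in\mathcal J}\,[L_j(z)-\lambda h_j]\Big\}.
\end{aligned}\tag{1}
$$
*Some maximizer has at most two positive entries. For every $\varepsilon>0$, there is an $\varepsilon$-optimal law consisting of one atom in each of its active shells. If the suprema $L_j(z)$ are attained, one may take $\varepsilon=0$.*

The proof, in Appendix B, takes the best one- or two-shell allocation and certifies it with a line lying above all the points $(h_j,L_j)$.

### 4.2 The Risk Certificate

Let $\widehat z_n(x)$ be a measurable minimizer of the robust risk at $x$, with value $\widehat V_n(x)$.

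**Corollary 1 (Decision certificate).** *Under Assumption 1,*
$$\mathbb P\Big\{\int c(\widehat z_n(X_{n+1}),y)\,\mathbb Q_{n+1}(\mathrm dy)\le\widehat V_n(X_{n+1})\Big\}\ge1-\alpha .$$

Appendix C records the deduction, which is that of Zhang and Zhu (2026).

### 4.3 Joint Optimization

Now build the regions from a tuning sample of size $m$, where $\alpha>1/(m+1)$. Take the levels $r/(m+1)<\alpha$ for integers $r\ge1$, keeping only the smallest level for each distinct region. Call this grid $\Gamma_m=\{\gamma_1<\dots<\gamma_R\}$, and define $\mathcal A_j$, $\mathcal J$, and $L_j$ from all $R$ regions. For $K\ge1$, let $\mathcal P_K(\Gamma)$ be the set of rules supported on at most $K$ points of $\Gamma$.

Put $M_z(\gamma)=\sup_{y\in\mathcal C_\gamma}c(z,y)$, a nonincreasing function of $\gamma$. For $G=\{g_1<\dots<g_k\}\subseteq\Gamma_m$, set $g_0=0$ and $g_{k+1}=\alpha$, and define
$$
W_z(G)=\sum_{\ell=0}^k\frac{g_{\ell+1}-g_\ell}{\alpha}M_z(g_\ell)
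=M_z(g_k)+\frac1\alpha\sum_{\ell=1}^kg_\ell\big[M_z(g_{\ell-1})-M_z(g_\ell)\big].\tag{2}
$$
The second equality is summation by parts.

**Theorem 3 (Joint reformulation).** *Let Assumption 2 hold for the grid $\Gamma_m$. For each feasible $z$, the value $\inf_{\nu\in\mathcal P_K(\Gamma_m)}\mathcal R_\nu(z)$ equals*
$$
\inf_{t\in\mathbb R,\ u\in\mathbb R_+^R}\Big\{t+\frac1\alpha\sum_{i=1}^Ru_i:\ \ t+\sum_{i=R-j+1}^R\frac{u_i}{\gamma_i}\ge L_j(z)\ \ (j\in\mathcal J),\ \ \|u\|_0\le K\Big\},\tag{3}
$$
*and both equal*
$$W_z^\star=\min\{W_z(G):G\subseteq\Gamma_m,\ 1\le|G|\le K\}.$$
*The problems therefore remain equivalent when $z$ is also optimized. If $(z^\star,t^\star,u^\star)$ is jointly optimal and $\lambda^\star=\sum_iu_i^\star>0$, then $z^\star$ and $\nu^\star=\sum_i(u_i^\star/\lambda^\star)\delta_{\gamma_i}$ are jointly optimal. Allowing all rules in $\mathcal P_K((0,\alpha))$ does not change the value.*

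The proof, in Appendix D, does not use Theorem 2.

The formula $W_z^\star$ goes beyond the original statement. It identifies the design problem as that of choosing the best upper Riemann sum for $\alpha^{-1}\int_0^\alpha M_z(\gamma)\,\mathrm d\gamma$ with at most $K$ interior knots.

## 5 Comparison with Existing Proofs

| Result | Zhang and Zhu (2026) | This note |
|---|---|---|
| Theorem 1 | Transfer of exchangeability, conformal validity theorem, tower property, Tonelli, Markov | One count, integrated by Tonelli and Markov, then one transposition |
| Theorem 2 | Decomposition into conditional laws, compactness, strong LP duality, basic feasible solutions | Best element of a finite list, certified by one line |
| Theorem 3 | Theorem 2, dualization, epigraph form, change of variables and its inverse | Three direct inequalities |

The earlier proof of Theorem 1 is short once its two inputs are granted, and the saving here consists of removing those inputs. The first is the transfer of exchangeability, a separate lemma in Zheng, Zhou and Zhu (2026, Lemma 1). The second is conformal validity, whose textbook proof uses a replacement lemma for empirical quantiles and a quantile bound for exchangeable scores (Angelopoulos, Barber and Bates, 2024, Theorem 3.2 and Lemma 3.4). A sorting observation and a transposition replace both. Markov's inequality is common to the two arguments.

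For Theorems 2 and 3, the method changes more substantially. Explicit constructions replace every appeal to an existence or duality theorem.

## 6 Conclusion

The guarantees of Conformal-DRO follow from pointwise inequalities. With the latent laws fixed, a bound on the number of missed regions gives coverage. With the data fixed, an affine bound on the cost gives the finite reformulations, and explicit atomic laws show that they are exact.

# Supplementary Materials

## A Proof of Theorem 1

Fix a value $\theta=(x_i,Q_i)_{i\le N}$ of $\Theta$. Under $\mathbb P_\theta$, the outcomes $Y_i\sim Q_i$ are independent. Let $\mathcal C_\gamma^i$ be the region at $x_i$ calibrated on the $n$ instances other than $i$, and put
$$e_i=\int\frac{1-Q_i(\mathcal C_\gamma^i)}{\gamma}\,\nu(\mathrm d\gamma).$$
Coverage fails exactly when $e_N>1/\alpha$.

Sort the $N$ scores increasingly, with ties in any order. An instance in one of the first $k_\gamma$ positions has fewer than $k_\gamma$ scores strictly below its own, so its outcome lies in its region. Hence at most $N-k_\gamma\le\gamma N$ indices satisfy $Y_i\notin\mathcal C_\gamma^i$.

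Since $\mathcal C_\gamma^i$ does not involve $Y_i$, integrating $\mathbf 1\{Y_i\notin\mathcal C_\gamma^i\}$ over $Y_i$ gives $1-Q_i(\mathcal C_\gamma^i)$. By $\mathbf 1\{e_i>1/\alpha\}\le\alpha e_i$ and Tonelli's theorem,
$$
\sum_{i=1}^N\mathbb P_\theta\{e_i>1/\alpha\}
\le\alpha\sum_{i=1}^N\mathbb E_\theta\, e_i
=\alpha\,\mathbb E_\theta\!\int\frac{\#\{i:Y_i\notin\mathcal C_\gamma^i\}}{\gamma}\,\nu(\mathrm d\gamma)
\le\alpha N .
$$

Swapping entries $i$ and $N$ of $\theta$ turns the $i$-th term on the left into the $N$-th, because calibration ignores the order of the data. After averaging over the exchangeable $\Theta$, all $N$ terms therefore equal $\mathbb P\{e_N>1/\alpha\}$. This probability is at most $\alpha$. ∎

## B Proof of Theorem 2

All indices range over $\mathcal J$. Write $L_j=L_j(z)$ and $a_j=h_j-1/\alpha$. A probability vector $p$ is feasible exactly when $\sum_jp_ja_j\le0$.

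**Step 1: A finite list.** The following vectors are feasible:

- the unit mass at $i$, for each $i$ with $a_i\le0$;
- the vector with $p_i=a_j/(a_j-a_i)$ and $p_j=-a_i/(a_j-a_i)$, for each pair with $a_i\le0<a_j$.

A vector of the second kind has $p_i>0$ and $p_ia_i+p_ja_j=0$. The list is finite, and it is nonempty because $a_0<0$. Let $p^\star$ be a member with the largest objective value, and call that value $V$.

**Step 2: A line above all shells.** Let $\lambda$ be the least nonnegative number such that
$$L_j\le V+\lambda a_j\tag{4}$$
for every $j$ with $a_j>0$. We claim that (4) also holds at each index $i$ with $a_i\le0$.

If $\lambda=0$, the claim is $L_i\le V$, which holds because the unit mass at $i$ is listed. If $\lambda>0$, minimality gives equality in (4) at some $j$ with $a_j>0$. The listed vector for the pair $(i,j)$ then satisfies
$$p_i\,(L_i-V-\lambda a_i)=p_iL_i+p_jL_j-V\le0,$$
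and the claim follows from $p_i>0$.

**Step 3: The three values.** Averaging (4) against any feasible $p$ gives $\sum_jp_jL_j\le V$. Thus $p^\star$ attains the maximum in (1).

For every $\lambda'\ge0$,
$$\max_j(L_j-\lambda'a_j)\ge\sum_jp_j^\star(L_j-\lambda'a_j)\ge V,$$
and (4) gives equality at $\lambda'=\lambda$. Thus the minimum in (1) is also $V$.

Finally, the shell masses of any $\mathbb Q\in\mathfrak U_\alpha^\nu$ are feasible, so
$$\int c(z,y)\,\mathbb Q(\mathrm dy)\le\sum_j\mathbb Q(\mathcal A_j)L_j\le V.$$
Choose $y_j\in\mathcal A_j$ with $c(z,y_j)\ge L_j-\varepsilon$, where $\varepsilon=0$ is allowed if the suprema are attained. The law $\sum_jp_j^\star\delta_{y_j}$ lies in $\mathfrak U_\alpha^\nu$, has at most two atoms, and has expected cost at least $V-\varepsilon$. Hence $\mathcal R_\nu(z)=V$. ∎

## C Proof of Corollary 1

On the event in Theorem 1, $\mathbb Q_{n+1}$ is one of the laws in the supremum defining $\widehat V_n(X_{n+1})$. ∎

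## D Proof of Theorem 3

Fix $z$ and drop it from the notation. Let $A=\inf_{\nu\in\mathcal P_K(\Gamma_m)}\mathcal R_\nu$, and let $B$ be the value of (3). Assumption 2 makes $M$ finite on $\{0\}\cup\Gamma_m$. By the definition of the shells, the shell constraints in (3) say exactly that
$$c(y)\le t+\sum_{i=1}^R\frac{u_i}{\gamma_i}\mathbf 1\{y\notin\mathcal C_{\gamma_i}\}\qquad\text{for all }y\in\mathcal Y.\tag{5}$$
We show that $A\le B\le W^\star\le A$.

**Step 1: Integrating the bound.** Let $(t,u)$ be feasible and put $\lambda=\sum_iu_i$. Take $\nu=\sum_i(u_i/\lambda)\delta_{\gamma_i}$ if $\lambda>0$, and $\nu=\delta_{\gamma_1}$ otherwise. Then $\nu\in\mathcal P_K(\Gamma_m)$, and (5) reads $c\le t+\lambda h_\nu$. Integration gives $\mathcal R_\nu\le t+\lambda/\alpha$. Hence $A\le B$.

**Step 2: Explicit weights.** Let $G=\{g_1<\dots<g_k\}$ attain $W^\star$, and put $t=M(g_k)$. Let $u$ have the entry $g_\ell[M(g_{\ell-1})-M(g_\ell)]\ge0$ at level $g_\ell$, and zero elsewhere.

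Given $y$, let $\ell\in\{0,\dots,k\}$ be the largest index with $y\in\mathcal C_{g_\ell}$. The right side of (5) telescopes to $M(g_\ell)\ge c(y)$. So $(t,u)$ is feasible, and its objective value is $W(G)$ by (2). Hence $B\le W^\star$.

**Step 3: An explicit adversary.** Let $\nu\in\mathcal P_K(\Gamma_m)$ have support $G=\{g_1<\dots<g_k\}$, and let $\varepsilon>0$. For $0\le\ell\le k$, choose $y_\ell\in\mathcal C_{g_\ell}$ with $c(y_\ell)\ge M(g_\ell)-\varepsilon$. Define the probability law
$$\mathbb Q=\sum_{\ell=0}^k\frac{g_{\ell+1}-g_\ell}{\alpha}\,\delta_{y_\ell}.$$
By nesting, only $y_0,\dots,y_{\ell-1}$ can lie outside $\mathcal C_{g_\ell}$, so $1-\mathbb Q(\mathcal C_{g_\ell})\le g_\ell/\alpha$. Thus $e_\nu(\mathbb Q)\le1/\alpha$, whatever the weights of $\nu$. The expected cost under $\mathbb Q$ is at least $W(G)-\varepsilon$. Hence $\mathcal R_\nu\ge W(G)\ge W^\star$, and $W^\star\le A$.

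**Step 4: Recovery and other levels.** The three values agree for every $z$. At a jointly optimal $(z^\star,t^\star,u^\star)$, Step 1 bounds $\mathcal R_{\nu^\star}(z^\star)$ by the common optimal value. So $(z^\star,\nu^\star)$ is optimal.

The last assertion follows by rounding, as in Zhang and Zhu (2026). Let $\nu\in\mathcal P_K((0,\alpha))$. The region $\mathcal C_\gamma$ depends only on $\lfloor\gamma(m+1)\rfloor$, so each atom at $\gamma\ge1/(m+1)$ can be moved down to a point of $\Gamma_m$ with the same region. Any other atom has region $\mathcal Y$ and contributes nothing to $h_\nu$, so we move it to $\gamma_1$. The resulting rule lies in $\mathcal P_K(\Gamma_m)$, and its penalty is pointwise at least $h_\nu$. Its robust risk is therefore at most $\mathcal R_\nu$. ∎
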